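# More than a Few Passes: Communication Lower Bounds for Least Squares with Inner Products and Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many data points must be loaded from storage to solve a least-squares problem with $n$ observations in $\mathbb R^n$ and condition number $\kappa$. We consider randomized algorithms that hold $M$ vectors and handle them through linear combinations and inner products. Scalar memory, computation and adaptivity are unrestricted. When $\kappa/n$ exceeds an absolute constant and $M\le n(n/\kappa)^5/\log^8 n$, we prove that reaching relative accuracy $\epsilon\in[M/n,1/2]$ takes $\Omega(\sqrt{n\kappa}\log(1/\epsilon))$ loads. Accelerated variance reduction attains this cost with a constant number of vectors, so in this range additional memory gives no worst-case gain. The proof rests on a description of what adaptive linear measurements reveal about a symmetric Gaussian matrix.

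## 1 Introduction

The most familiar finite-sum objective is least squares, possibly with a ridge penalty:

$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac12\big(\langle a_i,x\rangle-b_i\big)^2+\frac\lambda2\|x\|^2. \tag{1}
$$

When the data do not fit in memory, moving them can cost more than computing with them. Lei and Jordan [16] designed their SCSG method with both costs in mind. To save communication, they recommend running its inner steps on the mini-batch that has already been loaded. This raises a general question: how much communication can be saved by working on what is in memory?

For generic smooth convex components with condition number $\kappa\gg n$, the number of gradient evaluations is of order $\sqrt{n\kappa}\log(1/\epsilon)$ at high accuracy [4, 24]. That lower bound does not answer the question for (1). Since $\nabla f_i(0)=-b_ia_i$, one query typically reveals a whole data point, and an oracle algorithm knows the problem after one pass. A larger lower bound has to use the fact that the algorithm cannot keep the data. It should also allow for what practical solvers do keep, such as dual variables, quasi-Newton pairs and low-rank preconditioners.

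We prove such a bound for *inner-product algorithms*. These hold $M$ vectors, combine them linearly, and make arbitrary decisions based on their inner products. Suppose that $d=n$, that $\kappa/n$ is at least a large constant, and that $M\le n(n/\kappa)^5/\log^8n$. We show that relative accuracy $\epsilon\le 1/2$ requires

$$
\Omega\Big(\sqrt{n\kappa}\,\log\min\Big\{\frac1\epsilon,\frac nM\Big\}\Big)
$$

loads. For $\epsilon\ge M/n$ this matches Katyusha [4] up to a constant factor. For example, when $\kappa=n^{1.1}$ and $n$ is large, a memory of $n^{0.49}$ vectors is no better than a constant number of vectors. Some restriction on $M$ is necessary, because $O(n+n^2/M)$ loads suffice to solve (1) exactly.

The argument has two further consequences. Under the same conditions, accuracy $M/n$ costs $\Omega(\sqrt{n\kappa})$ transfers even if vectors may be written back to storage. Also, solving an $n\times n$ positive definite system with condition number $\theta$ requires $\Omega(n\sqrt\theta\log(1/\epsilon))$ arbitrary linear measurements of the matrix. The latter holds for $\epsilon\in[1/n,1/2]$ and for $\theta$ between a large constant and $(n/\log^8n)^{1/5}$.

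Section 2 defines the model and reviews earlier work. Section 3 states the lower bounds, Section 4 examines the role of the memory size, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 Notation, Assumptions and Algorithms

We write $a\wedge b$ for a minimum and $\|\cdot\|$ for the Euclidean and operator norms. Matrices carry the Frobenius inner product. Logarithms are natural and $n\ge3$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We fix $c_0=10^{-4}$, and $C_*$ is a sufficiently large absolute constant that is chosen last.

We make two assumptions on (1).

**A1** $\|a_i\|^2\le L$ for all $i$.

**A2** $f$ is $\mu$-strongly convex, where $\mu>0$ and $0\le\lambda\le\mu$.

The choice $\lambda=\mu$ is ridge regression, and $\lambda=0$ is ordinary least squares. Put

$$
\kappa=L/\mu,\qquad \Delta_f=f(0)-f(x^*),
$$

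where $x^*$ is the minimizer. A random point $x$ has *accuracy* $\epsilon$ if $\mathbb E f(x)-f(x^*)\le\epsilon\Delta_f$. Unless stated otherwise, $d=n$. We write $A$ for the matrix with rows $a_i^\top$ and $K=AA^\top$ for the Gram matrix.

A *GOE matrix* is a symmetric $n\times n$ matrix $G$ whose entries on and above the diagonal are independent centered Gaussians. Their variance is $1/n$ off the diagonal and $2/n$ on it.

### 2.1 Finite-Sum Lower Bounds and Other Related Works

Table 1 lists the closest lower bounds of order $\sqrt{n\kappa}$. Each earlier result either uses components that are not data points of a linear model, or forbids the algorithm from adapting its coefficients to the data.

| | Algorithms | Hard instance is a linear model? |
|---|---|---|
| Agarwal and Bottou [2] | Deterministic | No |
| Lan and Zhou [15]; Han et al. [12] | Span-based, with a fixed sampling distribution | No |
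| Woodworth and Srebro [24] | Randomized, with gradient and proximal oracles | No |
| Arjevani and Shamir [5] | Oblivious: coefficients do not depend on the instance | Yes, in the dual formulation |
| Theorem 3.6, under condition (4) | Randomized, adaptive, inner-product, $M$ vectors | Yes |

*Table 1: Lower bounds for ill-conditioned finite sums.*

Lower bounds for randomized algorithms on quadratics are known when the unit of cost is a full matrix-vector product [8, 18, 20]. Simulating each load by one product with $K$ transfers them to our setting, but loses a factor of $n$. To recover this factor we must handle algorithms that change direction after every data point.

Kacham and Woodruff [14] allow general linear measurements and prove nearly logarithmic lower bounds on adaptive rounds for low-rank recovery. Sharan, Sidford and Valiant [19] restrict memory in bits and prove an $\Omega(d\log\log(1/\epsilon))$ bound for regression on a stream of fresh samples. Novoselov et al. [17] study sample reuse for general convex losses and count synchronization rounds. Counting transfers between two levels of memory goes back to Hong and Kung [13], who analyze fixed computation graphs.

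Our proof borrows several ideas. Conditioning a Gaussian matrix on adaptive observations is the technique of [6, 7]. Writing a semicircular element as an isometry plus its adjoint is standard in free probability [23]. Lemma 3.2 is in the spirit of the numerical radius bound for nilpotent contractions [11]. The new ingredient is Lemma 3.1, which produces such a representation from partial, adaptively chosen measurements.

### 2.2 Inner-Product Algorithms

An inner-product algorithm knows $n,L,\mu,\lambda$ and all the labels $b_i$. It has $M\ge1$ vector registers, initially zero, and three operations:

1. load any data point $a_i$ into a register, at unit cost;
2. replace a register by a linear combination of the registers, at no cost;
3. read the exact inner product of two registers, at no cost.

Each operation, including its index or coefficients, may be any measurable function of a random seed and all numbers read so far. The output is the content of a register. We denote by $\mathrm{Comm}(\epsilon)$ the smallest worst-case expected number of loads among algorithms that attain accuracy $\epsilon$ on every instance satisfying A1 and A2.

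Applied to (1), SGD, SVRG, SCSG, dual coordinate ascent, Katyusha and conjugate gradients need $O(1)$ registers. L-BFGS, block Kaczmarz and Newton methods with a subsampled or row-sketched Hessian need a number of registers proportional to their history, block or sketch size. Line searches and adaptive sampling are allowed. Methods that inspect individual coordinates, such as diagonal preconditioning and quantization, are outside the model.

## 3 Complexity Analysis

Every register equals $A^\top w$ for a known coefficient vector $w$. Loading $a_i$ therefore reveals at most $M$ new numbers, each of the form $e_i^\top Kw$. We will take $K$ to be a shifted GOE matrix, so we first study linear measurements of such a matrix.

A *scheme* observes $\langle B_s,G\rangle$ for $s=1,\dots,N$ and then outputs $u\in\mathbb R^n$. Each symmetric matrix $B_s$, which may be zero, is chosen from the earlier answers and an independent seed. The measurements are divided at fixed times into $r$ phases. A phase is *admissible* if it always satisfies (a), or always satisfies (b):

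**(a)** The history before the phase determines a list of at most $e^{n/500}$ subspaces of $\mathbb R^n$, each of dimension at most $c_0n$. For some $E$ in this list, every measurement in the phase has the form $v^\top Gw$ with $v\in E$. The subspace $E$ may depend on answers received during the phase.

**(b)** At most $c_0n$ of the matrices $B_s$ in the phase are nonzero.

Let $\hat G$ be the conditional mean of $G$ given the seed and all the answers, and set

$$
\beta=\big(N\log^6n/n^2\big)^{1/4}.
$$

**Lemma 3.1.** *Fix a unit vector $b$ and a scheme with $r$ admissible phases, where $r\le n\le N$ and $\beta\le c$. With probability at least $0.97$, there are an orthogonal decomposition $\mathbb R^n=U_0\oplus\cdots\oplus U_{r+1}$ with $U_0=\operatorname{span}(b)$, and a matrix $S$, such that*

1. *$\|S\|\le1$, $S^\top b=0$, and $SU_j\subseteq U_j\oplus\cdots\oplus U_{r+1}$ for all $j$;*
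2. *$y^\top Sy\le\frac45\|y\|^2$ whenever $y$ lies in a single $U_j$;*
3. *$\|\hat G-S-S^\top\|\le C\beta$.*

For the Lanczos method, $S$ is approximately the shift from each Krylov vector to the next. The lemma says that any admissible scheme sees a similar chain, with about one link per phase. The next lemma shows that a short chain cannot support an accurate solution.

**Lemma 3.2.** *Let $S$ satisfy properties 1 and 2. Let $0<\eta\le1/400$, $\rho=1-\eta$ and $z=\rho+1/\rho$. Then every $u\in\mathbb R^n$ satisfies*

$$
u^\top(zI-S-S^\top)u-2b^\top u+\rho\ \ge\ \frac\eta9\,e^{-400\eta(r+1)}.
$$

### 3.1 Analysis of Linear Measurements

With $\eta$ and $z$ as above, note that $z-2=\eta^2/(1-\eta)$. Define

$$
u^*=(zI-G)^{-1}b,\qquad \mathcal D(u)=(u-u^*)^\top(zI-G)(u-u^*).
$$

**Theorem 3.3.** *Consider a scheme with $r$ admissible phases, where $r\le n\le N$, $\eta\le1/400$ and $\beta\le c\eta^2$. With probability at least $9/10$,*

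$$
\|G\|\le2+\eta^2/4 \tag{2}
$$

*and the output satisfies*

$$
\mathcal D(u)\ge\frac\eta{18}\,e^{-400\eta(r+1)}-\frac{C\beta}{\eta}.
$$

All our applications use the following choice of parameters.

**Corollary 3.4.** *Let $\theta\ge C_*$, and let $M\ge1$ be an integer such that $m=n/M\ge\theta^5\log^8n$. Choose $\eta$ and $r$ by*

$$
z-2=10/\theta,\qquad r=\big\lfloor10^{-6}\sqrt\theta\log m\big\rfloor. \tag{3}
$$

*For any scheme with $r$ admissible phases of $nM$ measurements each, with probability at least $9/10$ both (2) and $\mathcal D(u)>10\theta/m$ hold.*

Taking $M=1$ gives a bound for linear systems that involves no memory restriction.

**Corollary 3.5.** *Let $C_*\le\theta\le(n/\log^8n)^{1/5}$ and $0<\epsilon\le1/2$. Suppose a randomized algorithm is given $b$ and accesses $J$ through adaptive linear measurements. Suppose that for every $b$ and every positive definite $n\times n$ matrix $J$ of condition number at most $\theta$, it returns $u$ with*

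$$
\mathbb E\,(u-J^{-1}b)^\top J(u-J^{-1}b)\le\epsilon\,b^\top J^{-1}b.
$$

*Then its worst-case expected number of measurements is at least $c\,n\sqrt\theta\log(\epsilon^{-1}\wedge n)$.*

Exact values and partial derivatives of the associated quadratic are linear measurements. A matrix-vector product consists of $n$ of them, so conjugate gradients matches the bound for $\epsilon\ge1/n$.

### 3.2 Analysis of Least Squares

We now state the main result.

**Theorem 3.6.** *Let $d=n$ and assume that*

$$
\kappa\ge C_*n,\qquad M\le\frac{n}{\log^8n}\Big(\frac n\kappa\Big)^5. \tag{4}
$$

*Then for every $\lambda\in[0,\mu]$ and $0<\epsilon\le1/2$,*

$$
\mathrm{Comm}(\epsilon)\ge c\sqrt{n\kappa}\,\log\Big(\frac1\epsilon\wedge\frac nM\Big).
$$

When $\lambda=0$, the hard instances are consistent linear systems. The difficulty measure $\mathcal H(f)=\frac1n\sum_i\|\nabla f_i(x^*)\|^2$ of [16] is then zero. Thus the bound persists even when that measure is as favorable as possible.

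An algorithm might also preprocess the data, for example by mixing the rows and storing the result. This cannot remove the factor $\sqrt{n\kappa}$.

**Theorem 3.7.** *Let $d=n$ and assume (4). Allow an inner-product algorithm to write registers to storage and load them later, with unit cost per load or write. Put $m=n/M$ and $\theta=\kappa/n$. The worst-case expected cost of accuracy $\epsilon\le1/m$ is at least*

$$
c\sqrt{n\kappa}\,\frac{\log m}{\log(\theta\log m)}=\Omega(\sqrt{n\kappa}).
$$

## 4 More Details on the Memory Size

### 4.1 Matching the Lower Bound

Two known methods give upper bounds in our model.

**Proposition 4.1.** *Assume A1 and A2.*

1. *There is an absolute constant $M_0$ such that $\mathrm{Comm}(\epsilon)=O((n+\sqrt{n\kappa})\log(1/\epsilon))$ for $M\ge M_0$ and $\epsilon\le1/2$.*
2. *If $M\ge2$, the exact minimizer can be computed with $O(n+n^2/M)$ loads.*

**Corollary 4.2.** *If $d=n$, (4) holds, $M\ge M_0$ and $M/n\le\epsilon\le1/2$, then*

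$$
\mathrm{Comm}(\epsilon)=\Theta\big(\sqrt{n\kappa}\log(1/\epsilon)\big).
$$

Part 2 of Proposition 4.1 shows that this conclusion fails when $\kappa/n$ is large and $M\gg n(n/\kappa)^{1/2}$. Up to logarithms, the memory size at which savings begin therefore lies between $n(n/\kappa)^5$ and $n(n/\kappa)^{1/2}$.

### 4.2 Larger Condition Numbers and Smaller Dimensions

A polynomial number of passes is still needed when $\kappa$ is too large for (4), provided that $M$ is polynomially smaller than $n$.

**Corollary 4.3.** *Let $d=n$ and $\theta_0=(n/(M\log^8n))^{1/5}$. If $(\kappa/n)\wedge\theta_0\ge C_*$, then*

$$
\mathrm{Comm}(1/2)\ge c\,n\sqrt{(\kappa/n)\wedge\theta_0}.
$$

Repeating observations gives a bound in lower dimension.

**Corollary 4.4.** *Suppose that $d\ge3$ divides $n$ and that (4) holds with $d$ in place of $n$. Then for $0<\epsilon\le1/2$,*

$$
\mathrm{Comm}(\epsilon)\ge c\sqrt{d\kappa}\,\log\big(\epsilon^{-1}\wedge(d/M)\big).
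$$

The same term $\sqrt{d\kappa}$ appears in the running time of the leverage-score method of [3].

## 5 Discussion

Under the conditions of Corollary 4.2, accelerated variance reduction has the optimal communication cost for least squares among inner-product algorithms. Reusing a batch, sampling adaptively or building a preconditioner from the stored vectors changes the worst-case cost by at most a constant factor.

Several questions remain open. The exponent $5$ in (4) is probably not sharp, and we have not optimized the constants. The logarithm in our bound stops growing at $\epsilon=M/n$. Theorem 3.6 does not cover $\kappa<C_*n$. Finally, algorithms that read coordinates need a different model, because with unlimited scalar memory they can copy the data in one pass.

## A Lemmas

In this appendix, $\xi_1,\dots,\xi_N$ is an adapted sequence in which each term is standard normal given the past. A sequence is *predictable* if its $s$-th term is determined before $\xi_s$ is drawn.

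**Lemma A.1.** *The following facts are known.*

1. *[9] A $p\times q$ matrix of independent standard normal entries has expected norm at most $\sqrt p+\sqrt q$. A GOE matrix satisfies $\mathbb P(\|G\|>2+t)\le2e^{-nt^2/4}$.*
2. *[9] If $\varphi$ is $1$-Lipschitz in the Frobenius norm, then $\mathbb P(\varphi(G)>\mathbb E\varphi(G)+t)\le e^{-nt^2/4}$.*
3. *[21, 22] Let $X_s$ be predictable symmetric $n\times n$ matrices with $\sum_sX_s^2\preceq vI$ almost surely. Then*
$$
\mathbb P\Big(\max_k\Big\|\sum_{s\le k}\xi_sX_s\Big\|\ge t\Big)\le2ne^{-t^2/(2v)}.
$$
*If the $X_s$ are deterministic, then also $\mathbb E\|\sum_s\xi_sX_s\|\le\sqrt{2v\log(2n)}$.*
4. *[10] For a fixed unit vector $b$, a GOE matrix is tridiagonal in a random orthonormal basis that starts with $b$. Its diagonal entries are $\alpha_t\sim N(0,2/n)$. Its off-diagonal entries $\gamma_t\ge0$ satisfy $n\gamma_t^2\sim\chi^2_{n-t}$ for $1\le t<n$.*

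The tail bound in part 3 is the master bound of [21], applied with $\mathbb Ee^{\tau\xi X}=e^{\tau^2X^2/2}$.

**Lemma A.2.** *Let $w_s$ be predictable vectors with $\sum_s\|w_s\|^2\le a^2$ and $\sum_sw_sw_s^\top\preceq\sigma^2I$ almost surely, where $a,\sigma>0$. Then for $t>0$,*

$$
\mathbb P\Big(\Big\|\sum_s\xi_sw_s\Big\|>a+\sigma\sqrt{2t}\Big)\le e^{-t}.
$$

**Proof.** We use the method of mixtures, as in [1]. Put $g=\sum_s\xi_sw_s$ and $\Sigma=\sum_sw_sw_s^\top$. For each fixed $x$,

$$
\mathbb E\exp\big(x^\top g-\tfrac12x^\top\Sigma x\big)=1.
$$

Integrating over $x\sim N(0,I/\tau)$ gives

$$
\mathbb E\Big[\det(I+\Sigma/\tau)^{-1/2}\exp\big(\tfrac12g^\top(\tau I+\Sigma)^{-1}g\big)\Big]=1.
$$

Now $\log\det(I+\Sigma/\tau)\le a^2/\tau$. By Markov's inequality, with probability at least $1-e^{-t}$,

$$
\|g\|^2\le(\tau+\sigma^2)(a^2/\tau+2t).
$$

Take $\tau=a\sigma/\sqrt{2t}$. ∎

**Lemma A.3.** *Let $b$ be a fixed unit vector, $n^{-1/2}\le\eta<1$, $\rho=1-\eta$ and $z=\rho+1/\rho$. There is a random variable $X\ge0$ with $\mathbb EX\le7/(\eta\sqrt n)$ such that*

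$$
b^\top(zI-G)^{-1}b\ge\rho-X\qquad\text{whenever }zI-G\succ0.
$$

**Proof.** Let $v$ have coordinates $\rho,\rho^2,\dots,\rho^n$ in the basis of Lemma A.1(4). Set $\alpha_t=0$ for $t>n$ and $\gamma_t=0$ for $t\ge n$. Summing geometric series gives

$$
2\rho-z\sum_{t\ge1}\rho^{2t}+2\sum_{t\ge1}\rho^{2t+1}=\rho.
$$

Hence, when $zI-G\succ0$,

$$
b^\top(zI-G)^{-1}b\ge2b^\top v-v^\top(zI-G)v\ge\rho-X,
\qquad
X=\sum_{t\ge1}\rho^{2t}\big(|\alpha_t|+2|\gamma_t-1|\big).
$$

We have $\mathbb E|\alpha_t|\le\sqrt{2/n}$ and $\mathbb E|\gamma_t-1|\le\mathbb E|\gamma_t^2-1|\le t/n+\sqrt{2/n}$. Therefore

$$
\mathbb EX\le\frac5{\eta\sqrt n}+\frac2{\eta^2n}\le\frac7{\eta\sqrt n}.\qquad∎
$$

## B One-Phase Analysis

We work under the assumptions of Lemma 3.1 and condition on the seed. Put $\delta=\sqrt N/n$, so that

$$
\delta\ge n^{-1/2},\qquad\beta=\sqrt{\delta\log^3n}\ge n^{-1/4}.
$$

In particular, the assumption $\beta\le c$ makes $n$ large and $\delta\log n$ small.

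Let $\mathcal F_s$ be generated by the first $s$ answers, and let $\mathcal V_s=\operatorname{span}(B_1,\dots,B_s)$. Write $\Pi_{\mathcal V}$ for the orthogonal projection onto a space $\mathcal V$ of symmetric matrices. The matrix $G$ is an isotropic Gaussian vector in the space of symmetric matrices, with variance $2/n$ in each direction. Induction on $s$ therefore gives

$$
\hat G_s:=\mathbb E[G\mid\mathcal F_s]=\Pi_{\mathcal V_s}G.
$$

It also shows that, given $\mathcal F_s$, the remainder $G-\hat G_s$ has the law of $\Pi_{\mathcal V_s^\perp}G'$ for an independent GOE matrix $G'$.

Let $W_s$ be the component of $B_s$ orthogonal to $\mathcal V_{s-1}$, scaled so that $\|W_s\|_F^2=2/n$ unless it is zero. Then $W_s$ is predictable and

$$
\hat G_s=\sum_{t\le s}\xi_tW_t,\qquad \xi_t=\frac n2\langle W_t,G\rangle.
$$

When $W_t\ne0$, the variable $\xi_t$ is standard normal given $\mathcal F_{t-1}$. Steps with $W_t=0$ contribute nothing to the sums below.

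Since the $W_s$ are orthogonal, Bessel's inequality gives

$$
\sum_s(v^\top W_sy)^2\le\frac{\|v\|^2\|y\|^2+\langle v,y\rangle^2}{n}. \tag{5}
$$

Summing over an orthonormal basis of the range of an orthogonal projection $P$ yields

$$
\sum_s\|PW_sy\|^2\le\frac{\operatorname{rank}P+1}{n}\,\|y\|^2. \tag{6}
$$

Both inequalities hold on every run, simultaneously for all $v$, $y$ and $P$.

Let phase $j$ end at time $s_j$, with $s_0=0$, and put $\Delta_j=\hat G_{s_j}-\hat G_{s_{j-1}}$.

**Lemma B.1.** *An admissible phase satisfies $\mathbb P(\|\Delta_j\|>3/2)\le Ce^{-cn}$.*

**Proof.** In case (b), $\|\Delta_j\|^2\le\|\Delta_j\|_F^2$, and the latter is stochastically dominated by $(2/n)\chi^2_{\lfloor c_0n\rfloor}$. The claim follows from a chi-square tail bound.

In case (a), condition on $\mathcal F_{s_{j-1}}$ and write $\mathcal V=\mathcal V_{s_{j-1}}$. For each $E$ in the list, let $\mathcal R_E$ be the space of symmetric matrices whose compression to $E^\perp$ is zero. Define

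$$
\mathcal U_E=(\mathcal V+\mathcal R_E)\cap\mathcal V^\perp,\qquad\Gamma_E=\Pi_{\mathcal U_E}G.
$$

*A fixed subspace.* The matrix $\Gamma_E$ has the law of $\Pi_{\mathcal U_E}G'$. By Jensen's inequality,

$$
\mathbb E\|\Gamma_E\|\le\mathbb E\|X\|,\qquad X=\Pi_{\mathcal V+\mathcal R_E}G'.
$$

Write $X=\Pi_{\mathcal R_E}G'+Z$. Here $Z$ is the projection of $G'$ onto a space of matrices supported on $E^\perp$, and this space has dimension at most $N$. Thus

$$
\operatorname{tr}\mathbb EZ^2\le2N/n=2\delta^2n.
$$

Let $P$ project onto the sum of $E$ and the eigenspaces of $\mathbb EZ^2$ with eigenvalue above $\delta$. Its rank is at most $c_0n+2\delta n\le2c_0n$. With $Q=I-P$, we have

$$
QXQ=QZQ,\qquad\mathbb E(QZQ)^2\preceq Q(\mathbb EZ^2)Q\preceq\delta I.
$$

Lemma A.1(3) gives $\mathbb E\|QXQ\|\le\sqrt{2\delta\log(2n)}$.

Since $X=\mathbb E[G'\mid X]$, Jensen's inequality also gives

$$
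\mathbb E\|X-QXQ\|\le\mathbb E\|G'-QG'Q\|\le\mathbb E\|PG'P\|+\mathbb E\|QG'P\|\le1+4\sqrt{2c_0}.
$$

The middle step uses $\|QG'P+PG'Q\|=\|QG'P\|$. The last step uses rotation invariance and Lemma A.1(1), after writing the block $PG'P$ as $(Y+Y^\top)/\sqrt{2n}$ with $Y$ standard Gaussian. Altogether, $\mathbb E\|\Gamma_E\|\le1.1$.

*The selected subspace.* Let $R=\max_E\|\Gamma_E\|$. Lemma A.1(2) and a union bound show that for $t\ge0$,

$$
\mathbb P(R>1.3+t)\le e^{n/500}\,e^{-n(0.2+t)^2/4}\le e^{-0.008n}\,e^{-nt^2/4}.
$$

Hence $\mathbb E(R-1.3)_+\le Ce^{-cn}$.

Now let $E$ be the first member of the list for which condition (a) holds. This choice is $\mathcal F_{s_j}$-measurable. We have $\Delta_j\in\mathcal U_E$ and $\hat G_{s_{j-1}}\perp\mathcal U_E$, so

$$
\mathbb E[\Gamma_E\mid\mathcal F_{s_j}]=\Pi_{\mathcal U_E}\hat G_{s_j}=\Delta_j.
$$

Jensen's inequality gives $\mathbb E(\|\Delta_j\|-1.3)_+\le\mathbb E(R-1.3)_+$. Markov's inequality completes the proof. ∎

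## C Analysis of Linear Measurements

### C.1 The Triangular Representation

**Proof of Lemma 3.1.** We keep the notation of Appendix B.

*Step 1: Directions that have been measured heavily.* We construct predictable increasing subspaces $F_s$, starting with $F_1=\operatorname{span}(b)$. Let $P_s$ project onto $F_s$, and set

$$
Q_s=I-P_s,\qquad V_s=\sum_{t\le s}Q_tW_t^2Q_t.
$$

Obtain $F_{s+1}$ by adding to $F_s$ all eigenvectors of $V_s$ in $F_s^\perp$ whose eigenvalue exceeds $\delta$.

By induction, $F_s$ is invariant under $V_{s-1}$, and $V_{s-1}\preceq\delta I$ on $F_s^\perp$. The next increment vanishes on $F_s$ and has norm at most $2/n\le\delta$. Thus each added eigenvector has eigenvalue in $(\delta,2\delta]$, and it keeps that eigenvalue afterwards. Since $\operatorname{tr}V_N\le2N/n=2\delta^2n$, we obtain

$$
\sum_s\|W_sQ_sy\|^2=y^\top V_Ny\le2\delta\|y\|^2,
\qquad
\dim F_{N+1}\le D:=\lfloor3\delta n\rfloor. \tag{7}
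$$

*Step 2: Splitting the conditional mean.* Define

$$
S_0=\sum_s\xi_sQ_sW_sP_s,\qquad
Z_1=\sum_s\xi_sQ_sW_sQ_s,\qquad
Z_2=\sum_s\xi_sP_sW_sP_s.
$$

Then $\hat G=S_0+S_0^\top+Z_1+Z_2$. By (7),

$$
\sum_s(Q_sW_sQ_s)^2\preceq V_N\preceq2\delta I.
$$

By (6) and (7), for every $y$,

$$
\sum_s\|P_sW_sP_sy\|^2\le2\sum_s\|P_{N+1}W_sy\|^2+2\sum_s\|W_sQ_sy\|^2\le12\delta\|y\|^2.
$$

Lemma A.1(3) now applies to both sums. With probability at least $1-2/n$, all partial sums of $Z_1$ and $Z_2$ have norm at most $C\sqrt{\delta\log n}\le C\beta$.

*Step 3: The norm of $S_0$.* Put $\tilde S=S_0+Z_2=\sum_s\xi_sW_sP_s$. List an orthonormal basis $q_1,q_2,\dots$ of $F_{N+1}$ in order of insertion, and pad it with zeros to length $D$.

Fix a deterministic unit vector $\alpha\in\mathbb R^D$ and let $y=\sum_t\alpha_tq_t$. Although $y$ depends on the whole run, $P_sy$ involves only vectors inserted before step $s$. Hence $w_s=W_sP_sy$ is predictable, and $\tilde Sy=\sum_s\xi_sw_s$. By (6), (7) and the triangle inequality,

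$$
\Big(\sum_s\|w_s\|^2\Big)^{1/2}\le\sqrt{1+1/n}+\sqrt{2\delta}.
$$

To bound $\sum_sw_sw_s^\top$, we use the dyadic argument of Rademacher and Menshov. Let $\ell=1+\log_2n$. For a dyadic interval $\mathcal I\subseteq\{1,\dots,D\}$, put $y_{\mathcal I}=\sum_{t\in\mathcal I}\alpha_tq_t$. Each $P_sy$ is a sum of at most $\ell$ of these vectors, and $\sum_{\mathcal I}\|y_{\mathcal I}\|^2\le\ell$. For a unit vector $v$, Cauchy–Schwarz and (5) give

$$
\sum_s\langle v,w_s\rangle^2\le\ell\sum_{\mathcal I}\sum_s(v^\top W_sy_{\mathcal I})^2\le\frac{2\ell^2}{n}.
$$

Take a $(1/n)$-net of the unit sphere of $\mathbb R^D$ with at most $(3n)^D$ points. Apply Lemma A.2 at each point, with $t=(D+1)\log(3n)$. The matrix $\tilde S$ vanishes on $F_{N+1}^\perp$, so with probability at least $1-1/n$,

$$
\|\tilde S\|\le\frac{\sqrt{1+1/n}+\sqrt{2\delta}+2\ell\sqrt{(D+1)\log(3n)/n}}{1-1/n}\le1+C\beta.
$$

Together with Step 2, this gives $\|S_0\|\le1+C\beta$. Set $S=S_0/\max\{1,\|S_0\|\}$. Then $\|S\|\le1$ and property 3 holds.

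*Step 4: The blocks.* For $0\le j\le r$, put $E_j=F_{s_j+1}$. Define

$$
U_0=E_0,\qquad U_j=E_j\cap E_{j-1}^\perp\quad(1\le j\le r),\qquad U_{r+1}=E_r^\perp.
$$

Let $y\perp E_j$. For $s\le s_j$ we have $P_sy=0$, and for $s>s_j$ the range of $Q_s$ lies in $E_j^\perp$. Hence $S_0y\perp E_j$. Also $Q_sb=0$ for every $s$, so $S_0^\top b=0$. This proves property 1.

Next let $y\in U_j$ with $1\le j\le r$. Before phase $j$ we have $P_sy=0$, and after it we have $Q_sy=0$. Thus only phase $j$ contributes to $y^\top S_0y$. Restricting the decomposition in Step 2 to that phase gives

$$
2y^\top S_0y\le(\|\Delta_j\|+C\beta)\|y\|^2.
$$

By Lemma B.1, all $\|\Delta_j\|$ are at most $3/2$, except with probability $Cne^{-cn}$. For small $\beta$, property 2 follows on these blocks. On $U_0$ and $U_{r+1}$ the quadratic form is zero. The total failure probability is at most $3/n+Cne^{-cn}\le0.03$. ∎

### C.2 The Error of a Scheme

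**Proof of Lemma 3.2.** Put $v=Su$ and $g=u-\rho v-\rho b$. Since $S^\top b=0$, expanding the square shows that the left side of the claimed inequality equals

$$
\mathcal Q=\rho^{-1}\|g\|^2+\rho\big(\|u\|^2-\|v\|^2\big).
$$

Use the subscript $j$ for the component in $U_j$, and write $u_{<j}=\sum_{i<j}u_i$. Define

$$
\phi_j=\sum_{i\le j}\big(\|u_i\|^2-\|v_i\|^2\big),\qquad w_j=(Su_{<j})_j.
$$

Triangularity gives $(Su_{<j})_i=v_i$ for $i<j$. Since $\|S\|\le1$, it follows that $\|w_j\|^2\le\phi_{j-1}$. Likewise $\phi_{r+1}\ge0$.

For $j\ge1$ we have $u_j=\rho(Su_j)_j+\rho w_j+g_j$. Taking the inner product with $u_j$ and using property 2 gives $\|u_j\|\le5(\|w_j\|+\|g_j\|)$. Therefore

$$
\|u_j\|^2\le50\big(\phi_{j-1}+\|g_j\|^2\big).
$$

Moreover, $v_j=(u_j-g_j)/\rho$ and $\rho+\eta=1$. By convexity,

$$
\|v_j\|^2\le\rho^{-3}\|u_j\|^2+\rho^{-2}\eta^{-1}\|g_j\|^2\le(1+4\eta)\|u_j\|^2+\frac2\eta\|g_j\|^2.
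$$

Combining these two bounds gives

$$
\phi_j\ge(1-200\eta)\phi_{j-1}-\frac3\eta\|g_j\|^2.
$$

Since $v_0=0$, the initial value is $\phi_0=\|\rho b+g_0\|^2\ge\frac13-\|g_0\|^2$. Iterating and using $1-200\eta\ge e^{-400\eta}$, we obtain

$$
\phi_{r+1}\ge\frac13e^{-400\eta(r+1)}-\frac3\eta\|g\|^2.
$$

Finally, $\mathcal Q\ge\|g\|^2+\frac\eta3\phi_{r+1}\ge\frac\eta9e^{-400\eta(r+1)}$. ∎

**Proof of Theorem 3.3.** The assumptions imply $c\eta^2\ge\beta\ge n^{-1/4}$. By Lemma A.1(1), event (2) has probability at least $0.99$. By Markov's inequality, the variable $X$ of Lemma A.3 is at most $C\beta/\eta$ with probability at least $0.97$.

Given all the answers, $u^\top(G-\hat G)u$ is a centered Gaussian with variance at most $2\|u\|^4/n$. It is therefore at most $\beta\|u\|^2$ with probability at least $0.99$.

With probability at least $9/10$, these three events and the conclusion of Lemma 3.1 all hold. In that case

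$$
u^\top Gu\le u^\top(S+S^\top)u+\beta'\|u\|^2,\qquad\beta'=C\beta\le\eta^2/2.
$$

We absorb $\beta'$ into $z$. Let $\psi(t)=t^2/(1-t)$, so that $z=2+\psi(\eta)$. Define $\eta'\in(0,\eta)$ by $\psi(\eta')=\psi(\eta)-\beta'$. Since $\psi$ is convex and $\psi(0)=0$,

$$
\eta-\eta'\le\frac{\eta\beta'}{\psi(\eta)}\le\frac{\beta'}\eta\le\frac\eta2.
$$

Apply Lemma 3.2 with $\eta'$ in place of $\eta$. This gives

$$
\begin{aligned}
\mathcal D(u)&=u^\top(zI-G)u-2b^\top u+b^\top(zI-G)^{-1}b\\
&\ge\frac{\eta'}9e^{-400\eta'(r+1)}-(1-\eta')+(1-\eta)-X\\
&\ge\frac\eta{18}e^{-400\eta(r+1)}-\frac{C\beta}\eta.\qquad∎
\end{aligned}
$$

**Proof of Corollary 3.4.** For large $C_*$, the choice (3) gives $9/\theta\le\eta^2\le10/\theta$, $\eta\le1/400$ and $1\le r\le n$. Also $N=rnM\ge n$. Since $m\ge\theta^5\log^8n$,

$$
\Big(\frac\beta{\eta^2}\Big)^4\le\frac{\theta^{9/2}\log^7n}{m}\le m^{-1/10},
\qquad
400\eta(r+1)\le\frac{\log m}{80}.
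$$

As $m\ge C_*^5$, Theorem 3.3 applies and yields

$$
\mathcal D(u)\ge\eta\Big(\frac{m^{-1/80}}{18}-Cm^{-1/40}\Big)\ge\frac{\eta\,m^{-1/80}}{20}>\frac{10\theta}m.
$$

The last step uses $\theta^{3/2}\le m^{3/10}$. ∎

Under (2) and (3), we also have

$$
\frac{7.5}\theta\,I\preceq zI-G\preceq5I. \tag{8}
$$

The remaining proofs share a *truncation argument*. Suppose an algorithm has expected cost at most $T/10$ and expected relative error at most $1/m$ on every valid instance. Stop it before its cost exceeds $T$, or if its next step is undefined, and then output zero. By Markov's inequality, on each valid instance its relative error exceeds $10/m$ with probability at most $1/5$.

**Proof of Corollary 3.5.** Take $M=1$, $m=n$, $J=zI-G$ and $h=\lfloor c_0n\rfloor$, with parameters (3). On event (2), inequality (8) shows that $J$ is a valid input and that the relative error is at least $\mathcal D(u)/\theta$.

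A run with at most $rh$ measurements can be padded into $r$ phases of type (b). By Corollary 3.4, with probability at least $9/10$ the input is valid and the relative error exceeds $10/n$. By truncation, accuracy $1/n$ requires expected cost at least $rh/10\ge cn\sqrt\theta\log n$. This covers $\epsilon\le1/n$.

For larger $\epsilon$, let an algorithm have worst-case expected cost $T$. Run it $k=\lceil\log n/\log(1/\epsilon)\rceil$ times, each time on the current residual $b-Ju$, and add the outputs. Each residual costs $n$ measurements, and the final accuracy is at most $1/n$. Thus $k(T+n)\ge cn\sqrt\theta\log n$. Since $k\le2\log n/\log(1/\epsilon)$,

$$
T\ge\frac c2\,n\sqrt\theta\log(1/\epsilon)-n.
$$

The last term is absorbed when $C_*$ is large. ∎

## D Analysis of Least Squares

### D.1 Read-Only Storage

**Proof of Theorem 3.6.** We prove the bound for a stronger class of algorithms. A *probe* chooses an index $i$ and obtains at most $M$ numbers $e_i^\top Kw$, for arbitrary vectors $w$. A probe algorithm outputs coefficients $u$ and is evaluated at $A^\top u$.

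An inner-product algorithm can be simulated with one probe per load. The simulation keeps the coefficient vectors of the registers and all their pairwise inner products. On a load, one probe supplies the new inner products, including $\|a_i\|^2$. On a linear combination, bilinearity supplies them.

*Step 1: The instance.* Rescale so that $L=5$. Put $\theta=\kappa/n$ and $m=n/M$, and choose $\eta$ and $r$ by (3). Then $n\mu=5/\theta$, and (4) is the hypothesis of Corollary 3.4. Let the label vector $b$ be a fixed unit vector, and set

$$
K=(z-n\lambda)I-G.
$$

On event (2), inequality (8) gives

$$
\frac{2.5}\theta\,I\preceq K\preceq5I,\qquad K+n\lambda I\succeq n\mu I.
$$

Hence $A=K^{1/2}$ defines an instance satisfying A1 and A2. Its minimizer is $x^*=A^\top u^*$, and $\Delta_f\le f(0)=1/(2n)$. Since $K$ commutes with $zI-G$,

$$
\frac{f(A^\top u)-f(x^*)}{\Delta_f}\ge(u-u^*)^\top K(zI-G)(u-u^*)\ge\frac{\mathcal D(u)}\theta. \tag{9}
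$$

*Step 2: Accuracy $1/m$.* Let $h=\lfloor c_0n\rfloor$ and consider a run with at most $rh$ probes. Each answer $e_i^\top Kw$ is equivalent to the measurement $e_i^\top Gw$. Group the probes into $r$ phases of $h$ probes, and pad each phase to $nM$ measurements.

These phases are of type (a). The list consists of all coordinate subspaces of dimension $h$, and its size is

$$
\binom nh\le\exp\big(c_0n\log(e/c_0)\big)\le e^{n/500}.
$$

By Corollary 3.4 and (9), with probability at least $9/10$ the instance is valid and the relative error exceeds $10/m$. By truncation, accuracy $1/m$ requires worst-case expected cost at least

$$
rh/10\ge c\sqrt{n\kappa}\log m. \tag{10}
$$

This proves the theorem for $\epsilon\le1/m$.

*Step 3: Larger $\epsilon$.* Suppose that $1/m<\epsilon\le1/2$ and that accuracy $\epsilon$ is attained with worst-case expected cost $T$. For any $u$, the function $x\mapsto f(A^\top u+x)$ is, up to a constant, an objective of the form (1). It has the same data and the labels

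$$
b-(K+n\lambda I)u,
$$

which can be computed with $n$ probes.

We may therefore restart the algorithm $k=\lceil\log m/\log(1/\epsilon)\rceil$ times. Each run multiplies the expected gap by at most $\epsilon$, so the final accuracy is at most $1/m$. The expected cost is at most $k(T+n)$. Comparing with (10) gives

$$
T\ge\frac c2\sqrt{n\kappa}\log(1/\epsilon)-n.
$$

Since $\kappa\ge C_*n$, the last term is absorbed. ∎

### D.2 Storage with Writes

**Proof of Theorem 3.7.** Use the same instance and the same $r$. Group the transfers into phases of

$$
h=\Big\lfloor\frac{c_0n}{2\log r}\Big\rfloor
$$

transfers each. Every stored vector still has known coefficients. Loading one with coefficient vector $v$ reveals at most $M$ new numbers $v^\top Kw$, and a write reveals nothing.

Consider a run with at most $rh$ transfers. At the start of a phase, storage holds at most $n+rh$ vectors. Every coefficient vector used in the phase lies in the span of the coefficient vectors of the registers at that time and of $h$ of these stored vectors. This includes vectors that are written and reloaded within the phase. The span has dimension at most $M+h\le c_0n$.

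For large $C_*$ we have $n/h\le r$ and $r\ge2e$. The number of possible spans is therefore at most

$$
\binom{n+rh}{h}\le(2er)^h\le r^{2h}\le e^{c_0n}.
$$

Thus every phase is of type (a). Corollary 3.4, inequality (9) and truncation give the lower bound

$$
rh/10\ge c\sqrt{n\kappa}\,\frac{\log m}{\log r}.
$$

Finally, $\log r\le\log(\theta\log m)\le2\log m$. ∎

## E Proof of Results in Section 4

**Proof of Proposition 4.1.** For part 1, we use the non-strongly convex version of Katyusha [4, Section 4]. For convex $L$-smooth losses and a convex regularizer, it produces after $k$ epochs of $O(n)$ gradient evaluations a point $x$ with

$$
\mathbb Ef(x)-f(x^*)\le\frac C{k^2}\Big(f(x_0)-f(x^*)+\frac Ln\|x_0-x^*\|^2\Big).
$$

Under A2, the right side is at most $C(1+2\kappa/n)(f(x_0)-f(x^*))/k^2$. Hence $O(1+\sqrt{\kappa/n})$ epochs halve the expected gap, and restarting gives the claim. The method keeps a constant number of vectors. On (1), each gradient needs one load and one inner product, and each proximal step is a rescaling.

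For part 2, split the data into blocks of at most $M-1$ points. Hold each block while passing all the data through the remaining register. This reveals $K$ with $O(n+n^2/M)$ loads. The minimizer lies in the span of the data, and $f(A^\top u)$ is determined by $K$. Optimal coefficients can therefore be computed from scalars, and one more pass assembles the output. ∎

**Proof of Corollaries 4.2–4.4.** Corollary 4.2 combines Theorem 3.6 with Proposition 4.1(1).

For Corollary 4.3, restrict attention to instances that satisfy A1 with the constant $n\mu\big((\kappa/n)\wedge\theta_0\big)\le L$. Condition (4) holds for this subclass, so Theorem 3.6 applies.

For Corollary 4.4, take an instance with $d$ observations in $\mathbb R^d$ and repeat each observation $n/d$ times. The objective is unchanged, and each load from the enlarged instance is a load from the original one. Apply Theorem 3.6 with $d$ in place of $n$. ∎
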